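# On the optimal sample sizes for variable screening with log odds ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log odds ratio filter of Yang, Wu and Yin screens features through conditional distribution functions truncated to $[\tau,1-\tau]$. Its sure screening theorem needs a smoothness condition and a sample size proportional to $\tau^{-2}$. We propose a sliding version of the filter, computed from a subsample chosen by the ranks of the response. We assume only that each marginally active feature has a log odds ratio of at least $\Delta$ across a partition into slices of probability at least $1/H$. The number of responses needed then grows essentially as $\tau^{-1}$, and the number of feature vectors that must be measured grows essentially as $\log(1/\tau)$. We determine both minimax sample sizes with their exact constants when $d$ of $p$ features are retained, $\tau\to0$, $\Delta$ is bounded, and $\log(p/d)$ dominates the logarithms of the sparsity, of $H$, of $1/\Delta$ and of $\log(1/\tau)$. One design attains both, and the lower bounds cover sequential designs. Under a conditional signal assumption, a full-sample version applies to sufficient variable screening.

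**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 62K05.

**Keywords and phrases:** Feature screening, log odds ratio, minimax threshold, two-phase sampling.

## 1. Introduction

When features far outnumber subjects, an analysis usually starts by discarding most of them. The sure independence screening of [5] does this with marginal correlations and retains all active features with high probability. Model-free successors use distance correlation [12], Kolmogorov statistics [13, 14, 10, 9] and copula divergences [3], among other measures. Their guarantees control the absolute error of the measure. This is inefficient for a feature that acts on a tail of the response: a log odds ratio $\Delta\le1$ at tail probability $\tau$ moves a distribution function by only about $\tau\Delta$.

To capture such features, Yang, Wu and Yin [22] introduced the fused log odds ratio filter. Under a signal condition and a smoothness condition, their Theorem 1 bounds the probability of missing an active feature by

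$$
CNp(\log^2n)\exp\left(-\frac{n\tau^2\Delta^2}{\log n}\right)+CN(\log^2n)\exp\left(-\frac{n}{\log^2n}\right),\tag{1.1}
$$

where $N$ is the number of partitions and $\tau$ is the truncation level. This result has three limitations. First, the exponent contains $\tau^2\Delta^2$, just as a bound on absolute errors would. Second, for continuous features the two conditions are incompatible under the recommended partitions (Section 4.1). Third, all features are measured on all subjects, although the features are often the expensive part of a study.

In this paper, we remove the smoothness condition and count separately the number $n$ of responses and the number $m$ of measured feature vectors. Suppose that the signal is visible on slices of probability at least $1/H$, and that $d$ features are retained. Theorem 1 gives a finite-sample bound in which $\tau$ replaces $\tau^2$ and $H$ replaces $\log n$. It holds although only a fraction $O\{\tau\log(1/\tau)\}$ of the subjects is measured. Theorem 2 identifies the minimax sample sizes as

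$$
n^*=\frac{H\log(p/d)}{\tau\,\varphi(\Delta)},\qquad m^*=\frac{2\log(1/\tau)\log(p/d)}{J_{1/H}(\Delta)},\tag{1.2}
$$

where, with $\rho=e^\Delta$,

$$
\varphi(\Delta)=\rho\log\frac{2\rho}{1+\rho}+\log\frac2{1+\rho},\qquad
J_w(\Delta)=\int_0^\infty\Big[-\log\{1+w(e^x+e^{-\rho x}-2)\}\Big]_+\frac{dx}x .
$$

This holds when $\tau\to0$, $\Delta$ is bounded, and $\log(p/d)$ satisfies the growth condition (A2) below. Theorem 3 treats sufficient screening.

Several ingredients have a history. The invariance of odds ratios under response-based sampling goes back to [4], inverse probability weighting to [7], and selective measurement of extreme responses to [11]. Optimal two-phase and rare-event designs for regression coefficients are studied in [19, 20]. Sampling at rates that decrease geometrically with rank is used for approximate ranks [6] and for precision-recall curves [18]. Maximizing over cut points follows [16], and variance-sensitive bounds for empirical distribution functions appear in [1, 17]. Our lower bound combines the change of measure of [21] with the truncated second moment method [8]. A lower bound for screening with a prescribed list size, in continuous-time regression, is given in [24]. We are not aware of an earlier determination of either quantity in (1.2).

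Section 2 sets out the framework and the design, and Section 3 defines the filter. Section 4 states the theory, and Section 5 discusses its scope. All proofs are in the appendix.

## 2. Variable screening with partially measured features

### 2.1. Framework

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. As in [22], the marginally active set is

$$
\mathcal A_1=\{j:X_j\text{ is not independent of }Y\}.
$$

We assume $|\mathcal A_1|\le s$ and $1\le s\le d<p$. The dependence among the features is arbitrary.

A *procedure* observes all $n$ responses and then measures the feature vectors of at most $m$ subjects, one at a time. Each choice may depend on the responses, on the vectors already measured, and on external randomization. The output is a set of at most $d$ features. The usual setting is $m=n$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are universal, except in Theorem 2 and its proof, where they may depend on $\Delta_0$ and $\epsilon$.

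### 2.2. Algorithm

Fix a real number $\kappa\in[1,n]$ and an integer $a\ge1$.

**The $(\kappa,a)$-design:**

1. Rank the responses, breaking ties at random. Separate the lowest $\lfloor n/2\rfloor$ ranks from the others.
2. Divide each half into consecutive blocks, starting at its outer end. When $r$ ranks of that half have been used, the next block has size $1$ if $r<a\kappa$, and size $\max\{1,\lfloor\min(r,n/a)/\kappa\rfloor\}$ otherwise. Shorten the last block if necessary.
3. Independently in each block, choose one subject uniformly at random and measure its features.

List the blocks in increasing order of rank. Let $b_1,\dots,b_m$ be their sizes, let $I_1,\dots,I_m$ be the chosen subjects, and put $r_k=b_1+\dots+b_k$. By construction,

$$
b_k\le\max\{1,\ \min(r_{k-1},\,n-r_k,\,n/a)/\kappa\}.\tag{2.1}
$$

Appendix A.1 shows that

$$
m\le2\{(1+1/a)\kappa+1\}\log(n/\kappa)+Ca\kappa.\tag{2.2}
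$$

The choice $\kappa=n$ measures every subject.

## 3. Sliding log odds ratio filter

### 3.1. Motivation

Fix $0<\tau<1/2$. Write $\ell(u)=\log\{u/(1-u)\}$, let $[u]_\tau$ be the point of $[\tau,1-\tau]$ nearest to $u$, and put $\ell_\tau(u)=\ell([u]_\tau)$. Let $F_j(y\mid S)=\Pr(Y\le y\mid X_j\in S)$. For a partition $\mathbf H$ of the line into intervals, the log odds ratio of [22] is

$$
R_j(\mathbf H)=\sup_y\max_{S,S'\in\mathbf H}\big\{\ell_\tau(F_j(y\mid S))-\ell_\tau(F_j(y\mid S'))\big\}.
$$

The fused filter sums sample versions of $R_j$ over partitions into $H_1,\dots,H_N$ slices, cut at sample quantiles.

Two observations lead to our modification. Smoothness is needed in [22] because sample slices differ from population slices, whereas a search over all sufficiently large intervals includes the population slices themselves. Also, log odds depend on tail probabilities through their relative size. It should therefore suffice to measure equally many subjects at each of the roughly $\log(1/\tau)$ scales of each tail.

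### 3.2. Proposed methodology

Let $\widehat P$ put mass $b_k/n$ at $(\mathbf X_{I_k},Y_{I_k})$, and let $\widehat F_j(y\mid S)=\widehat P(Y\le y\mid X_j\in S)$. Fix an integer $H\ge2$ and $\gamma\in[1/2,1)$. Call an interval $S$ *admissible* if $\widehat P(X_j\in S)\ge\gamma/H$. The *sliding log odds ratio statistic* is

$$
\widehat T_j=\sup_y\ \max_{S,S'\text{ admissible}}\big\{\ell_\tau(\widehat F_j(y\mid S))-\ell_\tau(\widehat F_j(y\mid S'))\big\}.\tag{3.1}
$$

The screening set $\widehat{\mathcal A}_1$ consists of the $d$ features with the largest $\widehat T_j$. The statistic is invariant under strictly increasing transformations of the variables. It takes $O(m^3)$ operations per feature.

### 3.3. The sliding filter for sufficient variable screening

Sufficient screening [23, 22] adds features that are related to an active feature given the response. For this step we measure every subject and fix an integer $H_y\ge1$.

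Let $\mathcal I$ range over the sets of at least $n/(2H_y)$ subjects with consecutive response ranks. Let $\widehat T_{k|j}(\mathcal I)$ be (3.1) computed from $\mathcal I$, with equal weights, $\gamma=1/2$, and $X_k$ as the response. Given a threshold $\theta$, define

$$
\widetilde{\mathcal A}_1=\{j:\widehat T_j\ge\theta\},\qquad
\widetilde{\mathcal A}_2=\Big\{k\notin\widetilde{\mathcal A}_1:\max_{j\in\widetilde{\mathcal A}_1}\max_{\mathcal I}\widehat T_{k|j}(\mathcal I)\ge\theta\Big\}.\tag{3.2}
$$

We threshold in the first step because an inactive feature retained there could promote the features correlated with it.

## 4. Theory

### 4.1. Regularity conditions for marginal screening

Theorem 1 needs one condition.

**(A1)** For each $j\in\mathcal A_1$, there is a partition $\mathbf H$ into intervals such that $\Pr(X_j\in S)\ge1/H$ for all $S\in\mathbf H$, and $R_j(\mathbf H)\ge\Delta$.

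Here $\Delta>0$, and we write $\delta=\min(\Delta,1)$. The partition may depend on $j$ and need not be known. The variables may be discrete or continuous.

Condition (C1) of [22] requires a gap $\Delta$ between the values of $R_j$ inside and outside a set $\mathcal D\supset\mathcal A_1$, for each of the $N$ population quantile partitions. Since $R_j=0$ outside $\mathcal A_1$, it says that $R_j\ge\Delta$ for every active feature and every one of these partitions. For continuous features, (C1) therefore implies (A1) with $H=\min_lH_l$.

Their (C2a) is enforced by the truncation. Their smoothness condition (C2b) requires $\ell_\tau\{\Pr(Y\le y\mid X_j=x)\}$ to vary by at most $\Delta/8$ as $x$ ranges over any interval of probability at most $2/\min_lH_l$.

The recommended partitions have $\min_lH_l=3$. For a continuous feature, two overlapping intervals of probability $2/3$ cover the line. Then (C2b) gives $R_j\le\Delta/4$, which contradicts (C1) if the feature is active. Removing (C2b) is thus necessary to cover these partitions at all.

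### 4.2. Sure screening property for marginal screening

**Theorem 1.** *Assume (A1). Use any $(\kappa,a)$-design and $\gamma=1/2$, and put $\nu=\min(n\tau,\kappa)$. Then*

$$
\Pr(\mathcal A_1\subset\widehat{\mathcal A}_1)\ge1-C\left\{s+\frac{pH\log(1/\tau)}{d-s+1}\right\}\exp\left(-\frac{c\nu\delta^2}H\right).\tag{4.1}
$$

*With $\theta=\delta/2$, we have $\widetilde{\mathcal A}_1=\mathcal A_1$ with probability at least $1-CpH\log(1/\tau)\exp(-c\nu\delta^2/H)$. If $n\tau\ge1$, the choice $\kappa=n\tau$, $a=1$ gives $\nu=n\tau$ and $m\le Cn\tau\log(1/\tau)$.*

Let $\eta\in(0,1)$ and $\Gamma=\log\{psH\log(e/\tau)/(d\eta)\}$. By Theorem 1, error probability $\eta$ is achieved with

$$
n=O\left(\frac{H\,\Gamma}{\tau\delta^2}\right),\qquad m=O\left(\frac{H\,\Gamma\log(1/\tau)}{\delta^2}\right).
$$

In comparison, (1.1) asks for $m=n$ of order at least $\log n\log p/(\tau^2\Delta^2)$. Replacing $\Delta$ by $\delta$ loses nothing in this comparison, because $\Delta\le2\log(1/\tau)$ implies $\tau^2\Delta^2\le C\tau\delta^2$.

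The improvement from $\tau^2$ to $\tau$ also holds for the unmodified filter, under its original conditions.

**Proposition 1.** *Suppose that the features are continuous and that (C1) and (C2b) of [22] hold with gap $\Delta$. Let $\bar H=\max_lH_l$. The $d$ largest values of the full-sample fused log odds ratio filter include all of $\mathcal A_1$, except with probability at most*

$$
CNp(\bar H/\tau)\exp(-cn\tau\delta^2/\bar H)+2s\exp(-cn/\bar H^2).
$$

### 4.3. Exact sample sizes for marginal screening

Let $\mathcal P$ be the class of distributions that satisfy (A1) and $|\mathcal A_1|\le s$. Define

$$
\Pi(n,m)=\sup_{\text{procedures}}\ \inf_{P\in\mathcal P}P(\text{the output contains }\mathcal A_1).
$$

Put $L=\log(p/d)$. All parameters may vary along a sequence, subject to the following condition.

**(A2)** $\tau\to0$, $\Delta\le\Delta_0$ for a fixed $\Delta_0$, and $\log(2sH/\delta)+\log\log(1/\tau)=o(L)$.

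The last requirement holds, for example, if $d$, $H$, $1/\Delta$ and $1/\tau$ are at most polynomial in $n$ and $\log p\gg\log n$.

**Theorem 2.** *Assume (A2), fix $\epsilon\in(0,1)$, and define $n^*$ and $m^*$ by (1.2).*

*(i) If $n\ge(1+\epsilon)n^*$ and $m\ge(1+\epsilon)m^*$, then $\Pi(n,m)\to1$. This is achieved by the sliding filter with a $(\kappa,a)$-design, applied to a subset of the subjects and tuned using the parameters of the class.*

*(ii) If $n\le(1-\epsilon)n^*$, then $\Pi(n,m)\to0$ for every $m$.*

*(iii) For every $n$, we have $\Pi(n,m)\le m/m^*+o(1)$.*

*The same statements hold for the smaller class with continuous features that satisfies (C1) of [22] with gap at least $\Delta$, for any family of partitions with $\min_lH_l=H$.*

Thus there is no first-order trade-off between the two resources. Additional responses cannot compensate for measuring fewer than $m^*$ subjects, and neither can sequential selection. If also $\Delta\to0$, Lemma 4 gives

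$$
n^*\sim\frac{4H\log(p/d)}{\tau\Delta^2},\qquad m^*\sim\frac{4H\log(1/\tau)\log(p/d)}{\Delta^2}.
$$

### 4.4. Regularity conditions for sufficient screening

Let $\mathcal A_2$ consist of the $k\notin\mathcal A_1$ such that $X_k$ and $X_j$ are conditionally dependent given $Y$ for some $j\in\mathcal A_1$. The definition in [22] reads "for all $j$". We use "for some $j$", which matches the maximum in their statistic.

**(A1\*)** For each $k\in\mathcal A_2$, there are $j\in\mathcal A_1$ and an interval $\mathcal Y$ with $\Pr(Y\in\mathcal Y)\ge1/H_y$ such that, conditionally on $Y\in\mathcal Y$, the feature $X_j$ has a partition as in (A1) with $X_k$ as the response.

### 4.5. Sure screening property for sufficient screening

**Theorem 3.** *Assume (A1) and (A1\*). With $\kappa=n$, $\gamma=1/2$ and $\theta=\delta/2$,*

$$
\Pr(\widetilde{\mathcal A}_1=\mathcal A_1,\ \widetilde{\mathcal A}_2=\mathcal A_2)\ge1-Cn^2spH\log(1/\tau)\exp\left(-\frac{cn\tau\delta^2}{HH_y}\right).
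$$

This is a counterpart of Theorem 2 of [22], with $\tau$ in place of $\tau^2$ and without its smoothness assumptions. Unlike that theorem, it uses a known lower bound on the signal.

## 5. Discussions

For marginal screening by log odds ratios, the truncation level costs a factor $1/\tau$ in responses but only a factor $\log(1/\tau)$ in measurements. Under (A2), neither cost can be reduced.

The exact constants are not established for fixed $\tau$, for unbounded $\Delta$, or for $\log s$ comparable to $\log(p/d)$, although Theorem 1 applies in those cases. As in [22], every feature that depends marginally on the response must satisfy the signal condition. Our cost is the number of complete feature vectors, and measuring individual entries is a different problem. We do not claim that Theorem 3 is optimal, and we have not studied numerical performance.

## Appendix: Technical proofs

### A.1. Proof of (2.2)

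Consider one half of the ranks. At most $a\kappa+1$ blocks start at $r<a\kappa$.

When $a\kappa\le r\le n/a$, we have $\lfloor r/\kappa\rfloor\ge ar/\{(a+1)\kappa\}$. Each such block therefore multiplies $r$ by at least $1+a/\{(a+1)\kappa\}$, unless it is the last one. Since $1/\log(1+x)\le1+1/x$, there are at most $1+\{(1+1/a)\kappa+1\}\log(n/\kappa)$ such blocks.

The remaining blocks, apart from the last, have size at least $n/(2a\kappa)$. There are at most $2a\kappa+1$ of them. ∎

### A.2. Three lemmas

For independent uniform variables $U_i$ on $[0,1]$, write $W_k(S)=\sum_{i\le k}b_i1\{U_i\in S\}$. Let $|S|$ denote length. The first lemma uses the iterated maximal inequality of [2].

**Lemma 1.** *Let $0\le b_i\le b$ for $i\le K$, and let $r_K=\sum_{i\le K}b_i\le R$. Let $G\ge2$ be an integer and $0<e\le1$. With probability at least $1-8G\exp\{-e^2R/(288Gb)\}$,*

$$
\big|W_k(S)-r_k|S|\big|\le eR\max(|S|,1/G)\quad\text{for all }k\le K\text{ and all intervals }S\subset[0,1].
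$$

*Proof.* For $u\le1/G$, put $M_k(u)=\sum_{i\le k}b_i(1\{U_i\le u\}-u)/(1-u)$. This is a martingale in $u$. For real $\lambda$, Jensen's inequality shows that $\sup_u\exp\{\lambda M_k(u)\}$ is a submartingale in $k$. Doob's maximal inequality in $k$, followed by his $L^2$ inequality in $u$, gives

$$
\Pr\Big\{\sup_{k,u}\lambda M_k(u)\ge|\lambda|x\Big\}\le4\exp(-|\lambda|x)\,E\exp\{\lambda M_K(1/G)\}.
$$

The summands of $M_K(1/G)$ are centered and bounded by $b$, and their total variance is at most $2bR/G$. For $|\lambda|b\le1$, the expectation is therefore at most $\exp(2\lambda^2bR/G)$. Taking $x=eR/(6G)$ and $\lambda=\pm e/(24b)$ bounds each of the two probabilities by $4\exp\{-e^2R/(288Gb)\}$.

By translation modulo one, the same bound applies to each of the $G$ equal cells of $[0,1]$. An interval $S$ meets at most $3G\max(|S|,1/G)$ cells. Outside the exceptional events, each contributes an error of at most $2x$. ∎

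**Lemma 2.** *Let $q>0$, $0<e\le1/2$, $x,x'\ge0$ and $\hat u=x/(x+x')$.*

*(a) Let $v\in[\tau,1-\tau]$. If $x\le(1+e)qv$ and $x'\ge(1-e)q(1-v)$, then $\ell_\tau(\hat u)\le\ell(v)+3e$. If $x\ge(1-e)qv$ and $x'\le(1+e)q(1-v)$, then $\ell_\tau(\hat u)\ge\ell(v)-3e$.*

*(b) Let $u\in[0,1]$. If $|x-qu|\le eq\max(u,\tau)$ and $|x'-q(1-u)|\le eq\max(1-u,\tau)$, then $|\ell_\tau(\hat u)-\ell_\tau(u)|\le3e$.*

*Proof.* Part (a) follows from $\log\{(1+e)/(1-e)\}\le3e$. In (b), the upper bound is trivial if $u\ge1-\tau$. Otherwise it follows from (a) with $v=\max(u,\tau)$. The lower bound is symmetric. ∎

**Lemma 3.** *Let $E$ be $\{Y\le y\}$, $\{Y>y\}$, or the whole space, and put $\bar t=\max\{P(E),\tau\}$. Let $B\subset E$ be an event determined by $(\mathbf X,Y)$, and let $\mu>0$ and $0<e\le1/2$. If $P(B)\le\mu$, then $\widehat P(B)\le(1+e)\mu$. If $P(B)\ge\mu$, then $\widehat P(B)\ge(1-e)\mu$. Each conclusion fails with probability at most $\exp(-\nu/3)+2\exp(-ce^2\nu\mu/\bar t)$.*

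*Proof.* Except with probability $\exp(-n\bar t/3)$, at most $2n\bar t$ subjects belong to $E$. By (2.1), every block containing such a subject then has size at most $2n\bar t/\nu$.

Condition on the complete data and the ranking. Then $n\widehat P(B)$ is a sum of independent variables in $[0,2n\bar t/\nu]$. Its mean is the number of subjects in $B$, which is unconditionally binomial. Apply the multiplicative Chernoff bound with relative error $e/3$ to each of these two sums, and use $n\ge\nu/\bar t$. ∎

### A.3. Proof of Theorem 1

**Inactive features.** We show that, for $j\notin\mathcal A_1$ and $0<z\le1$,

$$
\Pr(\widehat T_j\ge z)\le CH\log(1/\tau)\exp(-c\nu z^2/H).\tag{A.1}
$$

The design depends only on the responses and on external randomization. Hence $X_{I_kj}$ can be represented as $Q(U_k)$, where $Q$ is its quantile function and the $U_k$ are independent and uniform. The preimage of an interval under $Q$ is an interval, and the selected responses are nondecreasing in $k$. With $F^0_k(S)=W_k(S)/W_m(S)$, it follows that

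$$
\widehat T_j\le T^0:=\max_{0\le k\le m}\sup_{S,S'}\big\{\ell_\tau(F^0_k(S))-\ell_\tau(F^0_k(S'))\big\}.\tag{A.2}
$$

Here the intervals $S,S'\subset[0,1]$ are admissible, meaning that $W_m\ge\gamma n/H$.

Let $R=2^ln\tau$ for $0\le l\le\lceil\log_2(1/\tau)\rceil$. By (2.1), the blocks with $r_k\le R$ have size at most $R/\nu$. Apply Lemma 1 to them with $G=4H$ and $e=z/13$. Do the same starting from the highest rank. Outside an event whose probability is bounded as in (A.1), for all $k$ and $S$,

$$
\begin{aligned}
\big|W_k(S)-r_k|S|\big|&\le2e\max(r_k,n\tau)\max\{|S|,1/(4H)\},\\
\big|W_m(S)-W_k(S)-(n-r_k)|S|\big|&\le2e\max(n-r_k,n\tau)\max\{|S|,1/(4H)\}.
\end{aligned}
$$

Taking $k=m$ shows that admissible intervals have $|S|\ge1/(4H)$. Lemma 2(b), with $q=n|S|$, gives $|\ell_\tau(F^0_k(S))-\ell_\tau(r_k/n)|\le6e$. Therefore $T^0\le12e<z$, which proves (A.1).

**Active features.** We show that, for $j\in\mathcal A_1$ and $0<z\le\delta$,

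$$
\Pr(\widehat T_j<\Delta-z)\le C\exp\left[-\frac{c\nu}H\min\{z^2\exp(-\Delta),(1-\gamma)^2\}\right].\tag{A.3}
$$

Take the partition in (A1), and a value $y$ at which its log odds ratio is at least $\Delta-z/2$. Let $S_-$ and $S_+$ be slices that minimize and maximize $F_j(y\mid S)$. The probability $t=\Pr(Y\le y)$ lies between these two values. We can therefore choose $v_-\le[t]_\tau\le v_+$ in $[\tau,1-\tau]$ such that

$$
F_j(y\mid S_-)\le v_-,\qquad F_j(y\mid S_+)\ge v_+,\qquad\ell(v_+)-\ell(v_-)=\Delta-z/2.
$$

Both $v_\pm$ are within $\Delta$ of $[t]_\tau$ on the logit scale. Consequently,

$$
v_\pm\ge\tfrac12\exp(-\Delta)\max(t,\tau),\qquad1-v_\pm\ge\tfrac12\exp(-\Delta)\max(1-t,\tau).
$$

Put $q_\pm=\Pr(X_j\in S_\pm)$. Apply Lemma 3 with $e=z/12$ to the four events $\{X_j\in S_\pm,Y\le y\}$ and $\{X_j\in S_\pm,Y>y\}$, taking $\mu=q_\pm v_\pm$ and $\mu=q_\pm(1-v_\pm)$ respectively. In each case $\mu/\bar t\ge\exp(-\Delta)/(2H)$. Lemma 2(a) then shows that the estimated log odds ratio between $S_+$ and $S_-$ is at least $\Delta-z/2-6e=\Delta-z$.

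Lemma 3 with $\mu=1/H$ and $e=1-\gamma$ shows that both intervals are admissible. Adding the failure probabilities proves (A.3).

**Conclusion.** Condition (A1) also holds with $\delta$ in place of $\Delta$. Use this in (A.3), and take $z=\delta/2$ in both (A.1) and (A.3).

Screening succeeds if every active score is at least $\delta/2$ and at most $d-s$ inactive scores reach that value. A union bound for the first event and Markov's inequality for the second give (4.1). A union bound over all features gives the statement about $\widetilde{\mathcal A}_1$. The bound on $m$ follows from (2.2). ∎

### A.4. Proof of Proposition 1

We may assume $n\ge8\bar H$, since otherwise the bound is trivial. Every sample slice then contains at least $n/(2\bar H)$ subjects. The fused statistic divided by $N$ is thus at most the full-sample $\widehat T_j$ with $H=\bar H$ and $\gamma=1/2$. By (A.1), it is below $\delta/2$ for all inactive features, except with a probability covered by the first term.

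Fix an active $j$. We use the inequality $\Pr(\|F_n-F\|_\infty>x)\le2\exp(-2nx^2)$ for an empirical distribution function [15]. Except with probability $2\exp(-cn/\bar H^2)$, all sample quantiles are within $1/(4\bar H)$ of their targets on the probability scale.

Each sample slice $\widehat S$ then has probability at least $1/(2\bar H)$. Together with its population counterpart $S$, it lies in an interval of probability at most $2/\min_lH_l$. Since $F_j(y\mid S)$ and $F_j(y\mid\widehat S)$ are averages of pointwise conditional probabilities and $\ell_\tau$ is monotone, (C2b) shows that their values under $\ell_\tau$ differ by at most $\Delta/8$.

For each partition, fix $y$ at which the population log odds ratio is at least $7\Delta/8$. For an interval $S$, the events $\{X_j\in S,Y\le y\}$ and $\{X_j\in S,Y>y\}$ are intervals for the variable $\arctan X_j+4\cdot1\{Y>y\}$. Apply Lemma 1 to its quantile representation, with unit weights, $G=\lceil2\bar H/\tau\rceil$ and $e=\delta/48$.

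By Lemma 2(b), the log odds at $y$ are then estimated within $\delta/16$, simultaneously on all intervals of probability at least $1/(2\bar H)$. Each of the $N$ sample log odds ratios is therefore at least $7\Delta/8-\Delta/4-\delta/8\ge\delta/2$. A union bound over active features and partitions completes the proof. ∎

### A.5. Proof of Theorem 2(i)

For $0<w\le1/2$ and $\rho=e^\Delta$, put

$$
\psi(x)=\psi_{w,\Delta}(x)=-\log\{1+w(e^x+e^{-\rho x}-2)\}.
$$

This is minus the cumulant generating function of a variable equal to $1$, $-\rho$ and $0$ with probabilities $w$, $w$ and $1-2w$. In particular, it is concave.

**Lemma 4.** *The function $\psi$ has a unique positive zero $x_0\le\min\{\log2,\,2(\rho-1)\}$. On $[0,x_0]$, we have $0\le\psi\le w(\rho-1)^2$. The ratios $J_w(\Delta)/(w\Delta^2)$ and $\varphi(\Delta)/\Delta^2$ extend to continuous positive functions on $0\le w\le1/2$, $0\le\Delta\le\Delta_0$. Their values at $\Delta=0$ are $1/2$ and $1/4$.*

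*Proof.* Let $D(x)=2-e^x-e^{-\rho x}$. Then $D(0)=0$, $D'(0)=\rho-1$, $D(\log2)<0$, and $D''\le-1$ on $[0,\infty)$. So $D$ has a unique positive zero $x_0$, and $0\le D(x)\le\min\{1,(\rho-1)x-x^2/2\}$ on $[0,x_0]$. On this interval $wD\le\psi\le2wD$, which gives the first two assertions.

Substitute $x=\Delta v$ in $J_w(\Delta)/(w\Delta^2)$. The integrand is uniformly bounded and has uniformly bounded support. It is continuous in $(w,\Delta)$, has the positive limit $D_+(\Delta v)/(\Delta^2v)$ on its support as $w\to0$, and tends to $(1-v)_+$ as $\Delta\to0$. Dominated convergence gives the assertion about $J$.

Finally, with $\vartheta=(\rho-1)/(\rho+1)$,

$$
\varphi(\Delta)=\tfrac12(1+\rho)\{(1+\vartheta)\log(1+\vartheta)+(1-\vartheta)\log(1-\vartheta)\}.\tag{A.4}
$$

This is positive, and it is asymptotic to $\Delta^2/4$ as $\Delta\to0$. ∎

**Step 1: the design.** Write $J=J_{1/H}(\Delta)$. Since $\epsilon$ is arbitrary and surplus subjects can be ignored, it suffices to succeed with $n=\lceil(1+\epsilon)n^*\rceil$ and $m\le(1+\epsilon+o(1))m^*$.

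Choose integers $a\to\infty$ so slowly that $a=o\{\log(1/\tau)\}$ and $a\log(2s)=o(L)$. Put

$$
\kappa=(1+\epsilon)L/J,\qquad\beta=a^{-1/8},\qquad\gamma=1-\beta.
$$

By Lemma 4, $\kappa\asymp n\tau\asymp HL/\Delta^2$. Hence (2.2) gives the required bound on $m$.

By (A.3) with $z=\beta\delta$, all active scores are at least $(1-\beta)\Delta$, except with probability $Cs\exp(-c\beta^2L)\to0$. We will show that

$$
\Pr\{T^0\ge(1-\beta)\Delta\}\le\exp\{-(1+\epsilon-o(1))L\}.\tag{A.5}
$$

Since $p/(d-s+1)\le sp/d=\exp\{(1+o(1))L\}$, Markov's inequality then finishes the proof as in A.3.

**Step 2: reduction to a tail.** All blocks eventually have size at most $n/(a\kappa)$. Apply Lemma 1 with $R=n$, $G=4H$ and accuracy $\beta^3\Delta$. The exceptional probability is at most $32H\exp(-ca^{1/4}L)$, which is negligible in (A.5). Outside this event, uniformly in $k$ and admissible $S$,

$$
W_m(S)=n|S|\{1+O(\beta^3\Delta)\},\qquad F^0_k(S)=r_k/n+O(\beta^3\Delta).\tag{A.6}
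$$

If $\beta\le r_k/n\le1-\beta$, all log odds ratios at $k$ are $O(\beta^2\Delta)$, and so cannot reach $(1-\beta)\Delta$. The two tails are treated identically, so consider $r_k<\beta n$. Then $F^0_k(S)\le2\beta$.

On $(0,2\beta]$, the derivative of $\ell(u)$ with respect to $\log u$ is at most $(1-2\beta)^{-1}$. A log odds ratio of at least $(1-\beta)\Delta$ therefore implies

$$
F^0_k(S)\ge\exp\{(1-3\beta)\Delta\}\max\{F^0_k(S'),\tau\}.
$$

Enlarge $S$ and shrink $S'$ so that their endpoints lie on the grid of mesh $1/\lceil H/(\beta^2\Delta)\rceil$. Their lengths change by factors $1+O(\beta^2\Delta)$. Put

$$
w=(1-2\beta)/H,\qquad\Delta'=(1-4\beta)\Delta,\qquad\rho'=e^{\Delta'}.
$$

By (A.6), the new intervals have length at least $w$, and they satisfy

$$
\frac{W_k(S)}{|S|}\ge\rho'\max\left\{\frac{W_k(S')}{|S'|},\,n\tau\right\}.\tag{A.7}
$$

There are at most $m\{CH/(\beta^2\delta)\}^4$ triples $(k,S,S')$. By (A2), this number is $\exp\{o(L)\}$. It suffices to bound the probability of (A.7) for a fixed triple.

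Set $f=w1_S/|S|$ and $g=w1_{S'}/|S'|$. Both take values in $[0,1]$ and have integral $w$. For $x,z\ge0$, convexity gives

$$
e^{xf-zg}\le\{1+f(e^x-1)\}\{1-g(1-e^{-z})\}\le1+f(e^x-1)-g(1-e^{-z}).
$$

Thus, whether or not the intervals overlap,

$$
E\exp\{xf(U_1)-zg(U_1)\}\le1+w(e^x+e^{-z}-2).\tag{A.8}
$$

Write $\Sigma_f=\sum_{i\le k}b_if(U_i)$, and define $\Sigma_g$ likewise. Event (A.7) is $\Sigma_f\ge\rho'\max(\Sigma_g,wn\tau)$.

**Step 3: the case $r_k\le a\kappa$.** Here $b_i=1$ for all $i\le k$. Choose

$$
x=\log\frac{2\rho'}{1+\rho'},\qquad z=\log\frac{1+\rho'}2.
$$

Then $e^x+e^{-z}=2$ and $\rho'x-z=\varphi(\Delta')>0$. By (A.8), $E\exp(x\Sigma_f-z\Sigma_g)\le1$. On (A.7),

$$
x\Sigma_f-z\Sigma_g\ge(x-z/\rho')\Sigma_f\ge wn\tau\varphi(\Delta').
$$

By Lemma 4, the right side is $(1+\epsilon+o(1))L$. Markov's inequality gives the required bound.

**Step 4: the case $r_k>a\kappa$.** Let $\psi=\psi_{w,\Delta'}$, with positive zero $x_0$. Put $\lambda=x_0\kappa/r_k\le x_0/a$. By (A.8),

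$$
\Pr(\Sigma_f\ge\rho'\Sigma_g)\le\exp\Big\{-\sum_{i\le k}\psi(\lambda b_i)\Big\}.
$$

The function $h(x)=\psi(x)/x$ is nonincreasing, is nonnegative on $(0,x_0]$, and has $h(0+)=w(\rho'-1)$. For $u\in[r_{i-1},r_i]$, (2.1) gives $b_i\le\max(1,u/\kappa)$. Therefore

$$
\begin{aligned}
\sum_{i\le k}\psi(\lambda b_i)=\lambda\sum_{i\le k}b_ih(\lambda b_i)
&\ge\lambda\int_0^{r_k}h\{\max(\lambda,\lambda u/\kappa)\}\,du\\
&=\kappa\int_0^{x_0}h\{\max(\lambda,x)\}\,dx\\
&\ge\kappa\{J_w(\Delta')-\lambda w(\rho'-1)\}.
\end{aligned}
$$

By Lemma 4, $J_w(\Delta')\sim J$ and $\lambda w(\rho'-1)=O(J/a)$. The last expression is thus $(1+\epsilon+o(1))L$. This proves (A.5). ∎

### A.6. Proof of Theorem 2(ii) and (iii)

Let $Y$ be uniform on $[0,1]$. Under $P_0$, the features are independent uniform variables, independent of $Y$. Under $P_j$, the only change is that $X_j$ has conditional density $f(\cdot\mid Y)$ on $[0,1]$. Put

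$$
K(y)=\int_0^1f(u\mid y)\log f(u\mid y)\,du.
$$

We may assume that a procedure measures exactly $m\le n$ distinct subjects $I_1,\dots,I_m$. Denote its output by $\widehat{\mathcal A}$, and put $\mathcal K_i=\sum_{l\le i}K(Y_{I_l})$.

**Lemma 5.** *If $|\log f|\le B$, then for every procedure and every $\zeta\in(0,1)$,*

$$
\frac1p\sum_{j=1}^pP_j(j\in\widehat{\mathcal A})\le P_0\{\mathcal K_m>(1-\zeta)L\}+C_B\{(\zeta^2L)^{-1}+e^{-\zeta L/4}\},
$$

*where $C_B$ depends only on $B$.*

*Proof.* Let $\mathcal F_i$ be generated by all responses, the randomization, and the first $i$ measured vectors. The likelihood ratio of $P_j$ to $P_0$ on $\mathcal F_i$ is $Z_{j,i}=\prod_{l\le i}f(X_{I_lj}\mid Y_{I_l})$.

The process $\mathcal K_i$ is predictable and nondecreasing. Hence $\sigma=\max\{i\le m:\mathcal K_i\le(1-\zeta)L\}$ is a stopping time, and $\{\sigma<m\}=\{\mathcal K_m>(1-\zeta)L\}$.

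For $|\log f|\le B$, we have $f\log^2f\le C_B(f\log f-f+1)$. Under $P_j$, the martingale $\log Z_{j,i\wedge\sigma}-\mathcal K_{i\wedge\sigma}$ therefore has variance at most $C_BL$. Put $M=e^{(1-\zeta/2)L}$ and $\mathcal B_j=\{\max_{i\le\sigma}Z_{j,i}>M\}$. Kolmogorov's inequality gives

$$
P_j(\mathcal B_j)\le\alpha:=4C_B/(\zeta^2L).
$$

Changing measure and using $|\widehat{\mathcal A}|\le d$, we obtain

$$
\frac1p\sum_jP_j(j\in\widehat{\mathcal A},\ \sigma=m)\le\alpha+Md/p=\alpha+e^{-\zeta L/2}.\tag{A.9}
$$

It remains to handle $\{\sigma<m\}$. Let $\widetilde Z_j$ be $Z_j$ stopped at $\sigma$ or when it first exceeds $M$, whichever comes earlier. Then $E_0\widetilde Z_j=1$ and $\widetilde Z_j\le e^BM$.

For $j\ne k$, the one-step factors of the two stopped processes are conditionally independent under $P_0$ and have mean one. Thus $E_0\widetilde Z_j\widetilde Z_k=1$, and

$$
\operatorname{Var}_0\Big(\frac1p\sum_j\widetilde Z_j\Big)\le e^BM/p\le e^{B-\zeta L/2}.
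$$

The event $\mathcal B_j$ is determined at the stopping time that defines $\widetilde Z_j$, and $\widetilde Z_j=Z_{j,\sigma}$ outside it. Hence

$$
E_0|Z_{j,\sigma}-\widetilde Z_j|\le E_0\{(Z_{j,\sigma}+\widetilde Z_j)1_{\mathcal B_j}\}=2P_j(\mathcal B_j)\le2\alpha.
$$

It follows that

$$
\frac1p\sum_jP_j(\sigma<m)=E_0\Big(1\{\sigma<m\}\frac1p\sum_jZ_{j,\sigma}\Big)\le P_0(\sigma<m)+2\alpha+e^{B/2-\zeta L/4}.
$$

Adding (A.9) proves the lemma. ∎

In both constructions below, $S_+=[0,1/H)$ and $S_-=[1-1/H,1]$. For $\tau$ small, $|\log f|$ is bounded by a constant depending only on $\Delta_0$.

**Proof of (ii).** Let $t=\tau(1+\rho)/2$ and $\chi=\vartheta(1_{S_+}-1_{S_-})$, with $\vartheta$ as in (A.4). Define

$$
f(u\mid y)=\begin{cases}1+\chi(u),&y\le t,\\[2pt]1-\dfrac t{1-t}\chi(u),&y>t.\end{cases}
$$

Under $P_j$, the feature $X_j$ is uniform. The conditional probabilities of $Y\le t$ on $S_+$ and $S_-$ are $\rho\tau$ and $\tau$. Their log odds differ by at least $\Delta$, so $P_j\in\mathcal P$.

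By (A.4) and the inequality $\int f\log f\le\int(f-1)^2$,

$$
EK(Y)=\tau\varphi(\Delta)/H+O(\tau^2\Delta^2/H)=(1+o(1))L/n^*.
$$

For every design, $\mathcal K_m\le\sum_{i=1}^nK(Y_i)$. If $n\le(1-\epsilon)n^*$, this sum has mean at most $(1-\epsilon+o(1))L$ and variance $O(L)$. Chebyshev's inequality and Lemma 5 with $\zeta=\epsilon/2$ give $\Pi(n,m)\to0$.

**Proof of (iii).** We place the signal at an unknown scale of an unknown tail. Let $\psi=\psi_{1/H,\Delta}$, with positive zero $x_0$, and let $\xi=1_{S_+}-\rho1_{S_-}$. For $0\le x\le x_0$, define the densities

$$
f_x(u)=\exp\{x\xi(u)+\psi(x)\},\qquad\bar f=\frac1{x_0}\int_0^{x_0}f_x\,dx.
$$

We have $\int\xi f_x=-\psi'(x)$ and $k(x):=\int f_x\log f_x=\psi(x)-x\psi'(x)\ge0$. Since $\psi(0)=\psi(x_0)=0$,

$$
\int_0^1\xi\bar f\,du=0,\qquad\int_0^{x_0}k(x)\frac{dx}x=J.\tag{A.10}
$$

Let $\bar f_\pm$ be the values of $\bar f$ on $S_\pm$. They are the largest and smallest values of a density, and the first identity gives $\bar f_+=\rho\bar f_-$. Hence $1/\rho\le\bar f_-\le1\le\bar f_+\le\rho$. Outside $S_+\cup S_-$, Lemma 4 gives $\bar f=1+O(\Delta^2/H)$. Therefore $\int(\bar f-1)^2\le C\Delta^2/H\le CJ$.

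Put $t_1=1/\log(1/\tau)$. For $t\in[\rho\tau,t_1]$, define

$$
f^{(t)}(u\mid y)=\begin{cases}f_{x_0y/t}(u),&y\le t,\\[2pt]1-\dfrac t{1-t}\{\bar f(u)-1\},&y>t.\end{cases}
$$

Again $X_j$ is uniform under $P_j$. The conditional probabilities of $Y\le t$ on $S_\pm$ are $t\bar f_\pm$. They lie in $[\tau,1-\tau]$ and have ratio $\rho$, so $P_j\in\mathcal P$. By symmetry, the reflected density $f^{(t)}(u\mid1-y)$ also gives a member of $\mathcal P$.

The function $K_t$ associated with $f^{(t)}$ equals $k(x_0y/t)$ for $y\le t$, and is at most $Ct^2J$ for $y>t$. By (A.10), for every $y\in(0,1)$,

$$
\int_{\rho\tau}^{t_1}K_t(y)\frac{dt}t\le J\,1\{y\le t_1\}+Ct_1^2J.\tag{A.11}
$$

Now draw $\log t$ uniformly from $[\log(\rho\tau),\log t_1]$, an interval of length $(1+o(1))\log(1/\tau)$. Use the reflected density with probability $1/2$. At most one of $y$ and $1-y$ is at most $t_1$. By (A.11), the prior mean of $K(y)$ is therefore at most

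$$
\frac{(1+o(1))J}{2\log(1/\tau)}=(1+o(1))\frac L{m^*},
$$

uniformly in $y$.

The law $P_0$, including the law of the selected subjects, does not depend on this prior draw. Average Lemma 5 over the prior and apply Markov's inequality to obtain

$$
\Pi(n,m)\le\frac{(1+o(1))\,m}{(1-\zeta)\,m^*}+o(1).
$$

The claim is trivial for $m>m^*$, and $\zeta$ is arbitrary. This proves (iii).

**The smaller class.** The first and last slices of any equal-probability partition into at least $H$ slices lie in $S_+$ and $S_-$. All the alternatives above therefore satisfy (C1) with gap at least $\Delta$, so the lower bounds hold for the smaller class. The upper bound holds because that class is contained in $\mathcal P$. ∎

### A.7. Proof of Theorem 3

By Theorem 1, $\widetilde{\mathcal A}_1=\mathcal A_1$ except with a probability covered by the stated bound. It suffices to analyze (3.2) with $j$ ranging over $\mathcal A_1$.

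Let $k\notin\mathcal A_1\cup\mathcal A_2$ and $j\in\mathcal A_1$. Then $X_k$ is independent of $Y$, and conditionally independent of $X_j$ given $Y$. It is therefore independent of $(X_j,Y)$.

Represent the tie-breaking by auxiliary uniform variables. Fix a range of at least $n/(2H_y)$ ranks, and condition on the tie-broken order statistics adjacent to it. The subjects in the range, in random order, form an independent sample from a distribution under which $X_k$ and $X_j$ are independent. By (A.1), their statistic reaches $\delta/2$ with probability at most

$$
CH\log(1/\tau)\exp\{-cn\tau\delta^2/(HH_y)\}.
$$

There are at most $n^2sp$ choices of the range, $j$ and $k$.

Now let $k\in\mathcal A_2$, and take $j$ and $\mathcal Y$ from (A1\*). The subjects with $Y_i\in\mathcal Y$ have consecutive ranks. There are at least $n/(2H_y)$ of them, except with probability $\exp\{-n/(8H_y)\}$. Given which subjects they are, they form an independent sample from the conditional distribution in (A1\*).

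Apply (A.3) to this sample, with $\delta$ in place of $\Delta$ and $z=\delta/2$. Its statistic is at least $\delta/2$, except with probability $C\exp\{-cn\tau\delta^2/(HH_y)\}$. A union bound completes the proof. ∎

## References

[1] Bartl, D. and Mendelson, S. (2023). On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757.

[2] Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1–27.

[3] Cheng, C., Li, R., and Ke, Y. (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

[4] Cornfield, J. (1951). A method of estimating comparative rates from clinical data. *J. Natl. Cancer Inst.*, 11:1269–1275.

[5] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B*, 70:849–911.

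[6] Gupta, A. and Zane, F. (2003). Counting inversions in lists. *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 253–254.

[7] Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685.

[8] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[9] Jha, S., Muralimohan, R., Athauda Arachchi, P., and Bhattacharjee, A. (2026). Cluster-based dimensionality reduction by nonparametric distributional screening. arXiv:2609.06854.

[10] Kim, A. K. H. and Shin, S. J. (2017). The cumulative Kolmogorov filter for model-free screening in ultrahigh dimensional data. *Statist. Probab. Lett.*, 126:238–243.

[11] Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, 121:185–199.

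[12] Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.*, 107:1129–1139.

[13] Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. *Biometrika*, 100:229–234.

[14] Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *Ann. Statist.*, 43:1471–1497.

[15] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283.

[16] Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics*, 38:1011–1016.

[17] Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

[18] Sabharwal, A. and Sedghi, H. (2017). How good are my predictions? Efficiently approximating precision-recall curves for massive datasets. *Proc. 33rd Conference on Uncertainty in Artificial Intelligence*.

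[19] Tao, R., Zeng, D., and Lin, D.-Y. (2020). Optimal designs of two-phase studies. *J. Amer. Statist. Assoc.*, 115:1946–1959.

[20] Wang, J., Wang, H., Zhang, Q., and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.

[21] Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.*, 1:591–606.

[22] Yang, B., Wu, W., and Yin, X. (2022). On sufficient variable screening using log odds ratio filter. *Electron. J. Stat.*, 16:498–526.

[23] Yang, B., Yin, X., and Zhang, N. (2019). Sufficient variable selection using independence measures for continuous response. *J. Multivariate Anal.*, 173:480–493.

[24] Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
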